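\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\PH}{\Pi_{\mathtt H}}

\title{Assortative Mixing Equilibria under\\ PageRank, Betweenness and Closeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two groups in a growing social network compete for degree, their only equilibrium is \emph{perfect homophily}: each group links only to itself. Is this a consequence of counting edges, or does it persist when power depends on a group's position in the whole network?

We answer this question for PageRank, betweenness and closeness. The setting is the biased preferential attachment game of Avin, Daltrophe, Lotker and Peleg, in which every newcomer brings one edge and every group fixes its mixing strategy in advance. We allow any number of groups of any sizes, and let the network size tend to infinity. If the groups maximize their shares of undirected PageRank, with any damping factor, or their shares of betweenness, then perfect homophily is the unique equilibrium, even among correlated strategies. The main step is a proof that a group which links only to itself gets at least its population share of PageRank in expectation, whichever mixing strategies the others use. If the groups maximize their closeness, the conclusion is reversed. Perfect homophily is then a worst outcome for every group and is never an equilibrium. Equilibria exist, and each of them has a \emph{glass ceiling}: some group vanishes from the top of the degree ranking. For two groups we find all of them.
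\end{abstract}

\section{Introduction}

People form ties mostly with others of their own kind. One explanation of this \emph{homophily} is strategic: a group that keeps its links to itself becomes more powerful. Avin, Daltrophe, Lotker and Peleg~\cite{ADLP} made the explanation precise. In their game two groups choose how strongly their members favor one another, a network grows by biased preferential attachment, and each group is paid the sum of the degrees of its members. Perfect homophily is the unique Nash equilibrium. They asked what happens to the equilibria under other centrality measures, and named PageRank and betweenness.

The question tests the explanation itself. With degree as the payoff, a link to an outsider hands one unit of payoff to a competitor. With other measures the same link may be a good investment. It can put the group on paths between other people, bring it closer to a hub, or draw a random walk into it. In particular, the PageRank carried by an undirected edge can flow in either direction, and the direction depends on the network on both sides of the edge.

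We study the game with any number $k\ge2$ of groups and arbitrary group sizes. As in~\cite{ADLP}, every newcomer brings one edge, so the network is a tree, and strategies do not change over time. Equilibria are understood in the limit of large networks.

Our main result concerns undirected PageRank with uniform restarts and damping factor $c\in(0,1)$. Suppose that a group of population share $r_i$ links only to itself, and that a fraction $\varphi$ of all edges are sent to it by outsiders. Then its expected share of PageRank is asymptotically at least
\[
r_i+\frac{c}{250}\,\varphi ,
\]
however the other groups mix (Theorem~\ref{thm:flow}). The corresponding statement for individual trees is false, since a large cluster of outsiders can drain PageRank through the edge that attaches it. We bound the drain by an entropy inequality that holds on every tree, and show that no mixing strategies make large clusters frequent enough to outweigh the small ones.

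For betweenness and closeness we compute the limiting payoffs of every strategy profile. The formulas show that the mean distance in an $n$-vertex network is at most $(1+o(1))\log n$, with equality exactly when all groups have the same limiting average degree. Thus mixing can reduce the leading term of the mean distance only by making the groups unequal.

The equilibria follow from these estimates. When the groups compete for shares of PageRank, of betweenness, or of any common weighted average of these and degree, perfect homophily is the unique equilibrium (Theorems~\ref{thm:betw} and~\ref{thm:pr}). When they maximize closeness, every equilibrium gives different groups different degree tails, and so has a glass ceiling in the spirit of~\cite{glass} (Theorem~\ref{thm:close}). In one equilibrium, which is optimal for all players at once, everybody links to a smallest group. With two groups the only other candidate is that everybody links to the larger one, and this is an equilibrium exactly when its population share is at most $1/\sqrt2$.

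\section{Related work}

Biased preferential attachment~\cite{glass} adds group preferences to the model of Barab\'asi and Albert~\cite{BA}. Jordan~\cite{Jordan} had analyzed a more general process, and we use his results on the limiting degrees. The game comes from~\cite{ADLP}, which treats two groups whose payoffs combine degree with the size of the cut.

The closest results on PageRank do not involve strategies. Antunes, Banerjee, Bhamidi and Pipiras~\cite{ABBP} obtain local limits for multi-type preferential attachment and describe \emph{directed} PageRank, whose mean they express through a Markov renewal process. In the directed setting PageRank moves only from new vertices to old ones, so the difficulty described above does not arise. Borgs, Henning, van der Hofstad and Litvak~\cite{BHHL} study \emph{undirected} PageRank in the multi-type model and determine its tail exponents. For the total share of a group they give a first-order expansion as $c\to0$, for two groups. Our bound holds for all $c$ and any number of groups. It concerns groups that send no links outside, whereas~\cite{BHHL} assumes positive mixing weights and allows several edges per newcomer, so neither result contains the other.

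Centrality is a common payoff in network formation games on a fixed set of vertices. Examples use distances~\cite{Fab}, PageRank~\cite{HS} and betweenness~\cite{Bei}. Core-periphery networks arise both from competition for centrality~\cite{Arieli} and from non-strategic combinations of assortative and preferential attachment~\cite{Urena}. In the games just cited a player is a vertex and chooses its neighbors. Here a player is a population and controls only the bias of a random process.

Several of our tools are classical. We generate preferential attachment by copying half-edges~\cite{BB}, and we study the subtree below a random vertex as in~\cite{Aldous}. For a single group, the typical depth $\frac12\log n$ is due to Mahmoud~\cite{Mahmoud}. The idea of bounding the displacement of a diffusion by its entropy goes back to Nash~\cite{Nash}.

\section{Network and Game Model}

\subsection{Biased Preferential Attachment with $k$ Groups}

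Fix $k\ge2$ colors and arrival rates $r_1,\dots,r_k>0$ with sum $1$. A \emph{profile} is a stochastic $k\times k$ matrix $\Pi$. Logarithms are natural, and $x^+=\max(x,0)$.

\begin{definition}[BPA model]
Start with a fixed rooted tree $G_0$ that contains every color. At step $t\ge1$ a new vertex, called $t$, receives a color $a_t$ drawn from $r$. If $a_t=i$, it is joined to one existing vertex, its \emph{parent}. A vertex $u$ of color $j$ is chosen with probability proportional to $\Pi_{ij}\deg(u)$. We write $b_t$ for the color of the parent and $G_t$ for the resulting tree.
\end{definition}

For $k=2$ this is the law produced by the rejection sampling of~\cite{ADLP}. Let $D_j(t)$ be the total degree of color $j$ in $G_t$. The next statement is Proposition~4 and Theorem~2 in the arXiv version of~\cite{Jordan}, where zero weights are allowed.

\begin{theorem}[Jordan]\label{thm:jordan}
For every profile there are constants $d_j>0$ such that $D_j(t)/t\to d_j$ almost surely. They satisfy
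\begin{equation}\label{eq:fix}
d_j=r_j+\sum_i r_iP_{ij},\qquad\text{where}\quad P_{ij}=\frac{\Pi_{ij}d_j}{\sum_l\Pi_{il}d_l}.
\end{equation}
If $d_j>r_j$, the limiting fraction of vertices that have color $j$ and degree at least $K$ is of order $K^{-d_j/(d_j-r_j)}$.
\end{theorem}

The matrices $P$ and $\Pi$ have the same zero entries. If $d_j=r_j$, no newcomer attaches to color $j$. By the strong law for bounded martingale differences, almost surely
\begin{equation}\label{eq:lln}
\#\{t\le n: a_t=i,\ b_t=j\}=(r_iP_{ij}+o(1))\,n .
\end{equation}

The limiting average degree in group $j$ is $d_j/r_j$. A profile is \emph{balanced} if these ratios are all equal, that is, if $d=2r$. In an unbalanced profile, a group with the smallest ratio makes up a vanishing fraction of the vertices of degree at least $K$, as $n\to\infty$ and then $K\to\infty$. We say that such a profile has a \emph{glass ceiling}.

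A set $J$ of colors is \emph{closed} if $\Pi_{ij}=0$ for all $i\in J$ and $j\notin J$. Its \emph{inflow} is
\[
\varphi(J)=\sum_{i\notin J,\ j\in J}r_iP_{ij}.
\]

\subsection{Centrality Games}

Player $i$ chooses the row $\Pi_i$. It is \emph{perfectly homophilic} if this row is the unit vector $e_i$, and the \emph{perfect homophily profile} $\PH$ is the identity matrix. Let $V$ be the vertex set of $G_n$, and let $V_i$ be the set of vertices of color $i$.

The \emph{PageRank}~\cite{BP} with damping factor $c\in(0,1)$ is the solution of
\begin{equation}\label{eq:pr}
\pr(u)=1-c+c\sum_{v\sim u}\frac{\pr(v)}{\deg(v)},
\end{equation}
and its values sum to $|V|$. The \emph{betweenness}~\cite{Freeman} of a vertex in a tree is the number of paths that have it as an interior vertex. For degree, PageRank and betweenness, the payoff $U_i^n(\Pi)$ is the expected fraction of the total centrality of $G_n$ that belongs to $V_i$. These \emph{share payoffs} are nonnegative and sum to $1$.

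The \emph{closeness} of a vertex is the reciprocal of its mean distance to the other vertices. Here we pay each group its own level of closeness, without dividing by the total. We will see that the mean distance between $V_i$ and $V$, divided by $\log n$, converges in probability to a constant $\Delta_i(\Pi)>0$. The payoff of player $i$ is $1/\Delta_i(\Pi)$, which is the limit of the rescaled harmonic mean of its members' closeness.

\begin{definition}[Equilibrium]
A profile $\Pi$ is an \emph{equilibrium} if, for every player $i$ and every row $\Pi_i'$,
\[
\limsup_{n\to\infty}\ \bigl[U_i^n(\Pi_i',\Pi_{-i})-U_i^n(\Pi)\bigr]\le0 .
\]
A probability distribution on profiles is a \emph{coarse correlated equilibrium} if the same holds when the bracket is averaged over $\Pi$.
\end{definition}

When payoffs converge, or are defined as limits, the first notion is Nash equilibrium of the limiting game. The second includes mixed and correlated equilibria.

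Call a share payoff \emph{protective} if $\Pi_i=e_i$ implies $\liminf_n U_i^n(\Pi)\ge r_i$, with strict inequality when $\varphi(\{i\})>0$. Degree is protective, since in that case \eqref{eq:fix} gives $d_i/2=r_i+\varphi(\{i\})/2$.

\begin{lemma}\label{lem:protect}
For a protective payoff, $\PH$ is an equilibrium, and no coalition can increase its total limiting payoff by deviating from it. The point mass at $\PH$ is the only coarse correlated equilibrium.
\end{lemma}

\begin{proof}
Payoffs sum to $1$, so $U_i^n(\PH)\to r_i$. If a set $J$ of players deviates, each $i\notin J$ still gets at least $r_i-o(1)$. This leaves at most $\sum_{j\in J}r_j+o(1)$ to $J$.

If $\Pi\ne\PH$, then $\Pi_{li}>0$ for some $l\ne i$, and this entry is unchanged when $i$ switches to $e_i$. Hence $\sum_i\liminf_nU_i^n(e_i,\Pi_{-i})$ is at least $1$ for every $\Pi$, and exceeds $1$ for $\Pi\neq\PH$. If a distribution $\nu$ is not concentrated on $\PH$, Fatou's lemma gives
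\[
\liminf_n\sum_i\int\bigl[U_i^n(e_i,\Pi_{-i})-U_i^n(\Pi)\bigr]\,d\nu>0 .
\]
So one of the $k$ summands has a positive upper limit.
\end{proof}

\section{Betweenness Maximization Game}\label{sec:betw}

We begin by finding the length and the colors of the path from a typical vertex to the root. The result is used in all three games.

Regard $P$ as a Markov chain on colors, and let $C$ range over its recurrent classes. Let $\mu^C$ be the stationary law on $C$, extended by zero, and let $p_{iC}$ be the probability of absorption in $C$ from $i$. Put
\begin{equation}\label{eq:h}
h_C=\Bigl(\sum_{j}\mu^C_j\,\frac{d_j}{r_j}\Bigr)^{-1},\qquad
p_C=\sum_ir_ip_{iC},\qquad \bar h=\sum_Cp_Ch_C .
\end{equation}

\subsubsection*{A backward process.}
Step $t$ creates two half-edges: an \emph{original} one of color $a_t$ at vertex $t$, and a \emph{copy} of color $b_t$ at its parent. The law of $(a_t,b_t)$ given $G_{t-1}$ depends only on the earlier pairs. We may therefore generate the whole \emph{color history} $(a_t,b_t)_{t\ge1}$ first. Then each step $t$ independently selects a uniform half-edge among the $D_{b_t}(t-1)$ earlier ones of color $b_t$, and the owner of that half-edge is the parent of $t$.

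Starting at a vertex $T_0$, let $T_{m+1}$ be the creation time of the half-edge selected by step $T_m$. The half-edges of $G_0$ have time $0$, where the process stops. Given the color history, this is a strictly decreasing Markov chain. The proper ancestors of $T_0$ outside $G_0$ are exactly the times $T_{m+1}\ge1$ reached by selecting an original half-edge, and such an ancestor has color $b_{T_m}$.

\subsubsection*{Convergence of path lengths.}
Let $A_j(v)$ be the number of ancestors of $v$ that have color $j$.

\begin{lemma}\label{lem:line}
The following hold for every profile.
\begin{enumerate}
\item The average of $A_j(v)/\log n$ over $v\in V_i$ converges in probability to $\sum_Cp_{iC}h_C\mu_j^C$.
\item The number of common ancestors, averaged over all pairs of vertices, is $o(\log n)$ in probability.
\item For each fixed $L$, the expected number of vertices of depth at most $L$ is $o(n)$.
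\end{enumerate}
\end{lemma}

\begin{proof}
By bounded convergence it suffices to work conditionally on a color history that satisfies \eqref{eq:lln}. Constants may depend on this history. Let $T_0$ be uniform among the arrivals of color $i$ up to time $n$. Put $\zeta_m=b_{T_m}$, leaving $\zeta$ unchanged on the final step to $0$.

\emph{One step.} Suppose that $T_m=t$ and $\zeta_m=j$, and let $t\to\infty$. By \eqref{eq:lln}, $T_{m+1}/t$ converges in law to the uniform distribution on $(0,1)$. With probability $1-r_j/d_j+o(1)$ a copy is selected, and then $\zeta_{m+1}=j$. With probability $r_jP_{jl}/d_j+o(1)$ an original is selected and $\zeta_{m+1}=l$. So the transition probabilities of $\zeta$ converge to
\[
\widetilde P=I+\operatorname{diag}(r_j/d_j)\,(P-I).
\]
This matrix has the same recurrent classes and absorption probabilities as $P$, and its stationary law on $C$ is $(h_C\mu^C_jd_j/r_j)_j$. Also, for some constant $K$,
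\begin{equation}\label{eq:atom}
\Prb[T_{m+1}=t'\mid T_m=t]\le K/t\qquad(0\le t'<t).
\end{equation}
Thus the increments $\log\frac{T_m+1}{T_{m+1}+1}$ have uniformly exponential tails, and their conditional means tend to $1$ as $T_m\to\infty$.

\emph{Length.} Fix a small $\eta>0$, and choose $t_0$ so that the errors in these means and transition probabilities are below $\eta$ for $t>t_0$. Let $\tau$ be the first $m$ with $T_m\le t_0$. The sum of the first $\tau$ increments differs from $\log n$ by $O(1)$ in $L^1$. Optional stopping gives $\E\tau=O(\log n)$, so the martingale part of this sum has variance $O(\log n)$. Therefore
\[
\E|\tau-\log n|\le(O(\eta)+o(1))\log n .
\]
The depth of $T_0$ is at most $\tau+t_0+|G_0|$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:ui}
\E\bigl(\operatorname{depth}(T_0)/\log n-2\bigr)^+\to0 .
\end{equation}

\emph{Colors.} Every fixed initial segment of $\zeta$ converges in law to that of the $\widetilde P$-chain with initial law $P_{i\cdot}$. So $\zeta$ enters a recurrent class after a tight number of steps, and enters $C$ with probability $p_{iC}+o(1)$. It never leaves $C$, because $C$ is closed. The equation
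\[
(I-\widetilde P)F=(r_j/d_j)\mathbf 1_{\{j\}}-h_C\mu^C_j
\]
has a solution $F$ on $C$, since its right side has stationary mean zero. Let $\xi_m$ indicate that step $T_m$ selects an original half-edge of color $j$. While $\zeta_m\in C$ and $m<\tau$, the bounded variable $\xi_m+F(\zeta_{m+1})-F(\zeta_m)$ has conditional mean $h_C\mu_j^C+O(\eta)$. Sum over $m$, bound the martingale part as before, and let $\eta\to0$. This shows that
\[
A_j(T_0)/\log n-h_C\mu_j^C\to0\quad\text{in probability},
\]
where $C$ is the class entered. Since $h_C>0$, part 3 follows.

\emph{Two vertices.} From any large time, the chain at least halves in one step with probability at least $1/3$. The expected number of its visits to a dyadic interval is therefore bounded. By \eqref{eq:atom}, it visits a given $t\in[1,n]$ with probability at most
\[
O(1/n)+K\,\E\sum_m\frac{\mathbf 1[T_m>t]}{T_m}=O(1/t).
\]
Now start two chains at independent uniform vertices of any two colors. Until the second hits a point of the first, it uses fresh selections. The pair can thus be coupled with two independent chains, and they share a point above $t_1$ with probability at most $\sum_{t>t_1}O(t^{-2})=O(1/t_1)$. Consequently the number of common ancestors is tight, and the two vectors $(A_j/\log n)_j$ are asymptotically independent. Tightness and \eqref{eq:ui} give part 2. Asymptotic independence shows that the average of $\min(A_j(v)/\log n,3)$ over $V_i$ has variance tending to zero. Its mean has the limit stated in part 1, and \eqref{eq:ui} removes the truncation.
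\end{proof}

The path between $u$ and $v$ has $A_j(u)+A_j(v)$ interior vertices of color $j$, up to an error proportional to one plus the number of common ancestors. So Lemma~\ref{lem:line} determines the betweenness payoffs and the mean distances:
\begin{equation}\label{eq:payoffs}
U_j^n(\Pi)\to\frac1{\bar h}\sum_Cp_Ch_C\mu_j^C,
\qquad\qquad
\Delta_i(\Pi)=\bar h+\sum_Cp_{iC}h_C .
\end{equation}
The mean distance in the whole network is $(2\bar h+o(1))\log n$, in probability.

\begin{lemma}\label{lem:half}
Every recurrent class has $h_C\le1/2$. Moreover, $\bar h=1/2$ if and only if the profile is balanced.
\end{lemma}

\begin{proof}
Write $\mu=\mu^C$ and $x_j=\mu_j/r_j$. By \eqref{eq:fix} and the inequality $y\ge1+\log y$,
\[
\frac1{h_C}=1+\sum_{j\in C}\sum_lr_lP_{lj}x_j
\ \ge\ 1+\sum_{l,j\in C}\mu_lP_{lj}\frac{x_j}{x_l}
\ \ge\ 2+\sum_{l,j\in C}\mu_lP_{lj}\log\frac{x_j}{x_l}=2 .
\]
The last sum vanishes by stationarity. Equality requires that $\varphi(C)=0$ and that $x$ be constant on $C$. Every $p_C$ is positive, so $\bar h=1/2$ forces equality for every class. Then there are no transient colors and $rP=r$, which gives $d=2r$. The converse is immediate from \eqref{eq:h}.
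\end{proof}

\subsubsection*{Uniqueness of the equilibrium.}

\begin{theorem}\label{thm:betw}
For every $k\geq 2$ and all arrival rates, the betweenness payoff is protective. Hence $\PH$ is the unique equilibrium, and the unique coarse correlated equilibrium, of the betweenness game.
\end{theorem}

\begin{proof}
Let $\Pi_i=e_i$, so that $C=\{i\}$ is a recurrent class, and let $\varphi=\varphi(C)$. Then $h_C=r_i/(2r_i+\varphi)$. Counting only absorption within one step gives $p_C\ge r_i+\varphi$. By \eqref{eq:payoffs} and Lemma~\ref{lem:half},
\[
\lim_nU_i^n(\Pi)\ge2p_Ch_C\ge r_i+\frac{r_i\varphi}{2r_i+\varphi}.
\]
Now apply Lemma~\ref{lem:protect}.
\end{proof}

\section{PageRank Maximization Game}\label{sec:pr}

Fix $c\in(0,1)$. Throughout this section,
\[
\varepsilon=1-c,\quad s=\sqrt{1-c^2},\quad \theta_0=\frac{\varepsilon+s}{s(1+s)},\quad
\beta=\frac{1+3c}2,\quad z=\sqrt{\varepsilon\beta},\quad \rho=\sqrt{\varepsilon/\beta}.
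\]
We write the PageRank surplus of a set of vertices as a flow across its boundary. We then bound the flow on an edge using only the size of the subtree below it, and average over that size.

\subsubsection*{The flow across an edge.}
Let $\psi(u)=2\pr(u)/\deg(u)-1$. Equation \eqref{eq:pr} becomes
\begin{equation}\label{eq:psi}
\deg(u)\psi(u)-c\sum_{v\sim u}\psi(v)=\varepsilon\,(2-\deg(u)).
\end{equation}
Evaluating it where $|\psi|$ is largest shows that $|\psi|\le1$. Define $\Phi(u,v)=(\psi(u)-\psi(v))/\varepsilon$. Then \eqref{eq:pr} also reads $\pr(v)-1=\frac c2\sum_{u\sim v}\Phi(u,v)$. So for every vertex set $W$,
\begin{equation}\label{eq:cut}
\sum_{v\in W}\pr(v)-|W|=\frac c2\sum_{u\sim v,\ u\notin W,\ v\in W}\Phi(u,v).
\end{equation}

We assign four numbers $Q,S,q,\sigma$ to each finite rooted tree, recursively. Let $Q$ and $S$ be the sums of $q$ and of $\sigma$ over the subtrees rooted at the children of the root, and set
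\begin{equation}\label{eq:rec}
q=1-\frac{c^2}{1+Q}=\frac{s^2+Q}{1+Q},\qquad
\sigma=1-\frac{c(1-S)}{1+Q}=\varepsilon+c\,\frac{Q+S}{1+Q}.
\end{equation}
All four are nonnegative. A single vertex has $Q=S=0$, and a single edge has $Q=s^2$ and $S=\varepsilon$.

\begin{lemma}\label{lem:edge}
Delete an edge $uv$ from a finite tree, and root the two components at $u$ and $v$. Let $Q,S$ belong to the component of $u$. If the component of $v$ contains a path of length $L$ starting at $v$, then
\[
\Phi(u,v)\ \ge\ \theta_0\,\frac{(1-S)^+}{1+Q/s}-\frac{(S-1)^+}{1+Q}-2c^L .
\]
\end{lemma}

\begin{proof}
We first show, by induction on the component of $u$, that
\begin{equation}\label{eq:elim}
(1+Q)\psi(u)=c\psi(v)+\varepsilon(1-S).
\end{equation}
For a child $y$ of $u$, whose subtree has values $q_y$ and $\sigma_y$, the induction hypothesis says that $c\psi(y)=(1-q_y)\psi(u)+\varepsilon(1-\sigma_y)$. Substituting in \eqref{eq:psi} gives \eqref{eq:elim}.

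Let $Q',S'$ belong to the component of $v$. Solving \eqref{eq:elim} together with its counterpart at $v$ yields
\begin{equation}\label{eq:exact}
\Phi(u,v)=\theta\,(1-S)-\theta'(1-S'),\qquad
\frac1\theta=1+Q+c\,\frac{\varepsilon+Q}{\varepsilon+Q'},
\end{equation}
where $\theta'$ is obtained by exchanging $Q$ and $Q'$. In particular $\theta\le1/(1+Q)$ and $\theta'\le1$.

Since $s=1-c^2/(1+s)$, the recursion \eqref{eq:rec} implies that every rooted tree satisfies
\[
(1-\sigma)^+\le c\,(1-S)^+\qquad\text{and}\qquad (s-q)^+\le c^2(s-Q)^+ .
\]
Applying these along the path gives $1-S'\le c^L$ and $Q'\ge(1-c^{2L})s$. Hence
\[
\frac{1-c^{2L}}{\theta}\le1+Q+c\,\frac{\varepsilon+Q}{\varepsilon+s}=\frac{1+Q/s}{\theta_0}.
\]
Insert these bounds in \eqref{eq:exact}, and use $\theta_0\le1$.
\end{proof}

The negative term cannot be dropped. If the component of $u$ is a star with more than $1/\varepsilon$ leaves and that of $v$ is a path, then $S>1>S'$, and \eqref{eq:exact} shows that PageRank flows towards $u$. The next lemma limits this effect.

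\begin{lemma}\label{lem:entropy}
A rooted tree with $m$ edges has the following properties.
\begin{enumerate}
\item $\varepsilon S\le Q\le s^2m$.
\item If $c\le1/2$, then $S\le\varepsilon m$.
\item $S\le xQ+\rho\,m\,e^{-2xz}$ for every $x\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound $Q\le s^2m$ follows by induction from $q\le s^2+Q$. For part 2, we show by induction that $\sigma\le\varepsilon(m+1)$. This is an equality for $m=0$. If $m\ge1$, the hypothesis for the subtrees gives $S\le\varepsilon m$. Then $(Q+S)/(1+Q)\le\max(1,S)\le m$, so $\sigma\le\varepsilon+cm\le\varepsilon(m+1)$.

For the remaining claims, let a subscript $y$ refer to the subtree rooted at $y$. Define a positive function $w$ that equals $1$ at the root and satisfies $w_y=c\,w_p/(1+Q_y)$ when $y$ is a child of $p$. For the edge $e=py$, put
\[
\delta_e=w_p-w_y>0,\qquad M_e=w_p+w_y .
\]
By \eqref{eq:rec}, $w_p\sigma_y=\delta_e+w_yS_y$. Iterating gives $S=\sum_e\delta_e$.

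Also $w_p-cw_y=q_yw_p$. It follows that $\sum_{y'\sim y}(w_y-cw_{y'})$ equals $Q$ when $y$ is the root and $0$ otherwise. Multiply by an arbitrary function $f_y$ and sum over $y$ to obtain
\[
\sum_{e=py}\bigl[c\,\delta_e(f_p-f_y)+\varepsilon(w_pf_p+w_yf_y)\bigr]=Q\,f_{\mathrm{root}} .
\]
Taking $f=1$ gives $Q=\varepsilon\sum_eM_e\ge\varepsilon S$, which completes part 1.

Next take $f=\log w$, so that the right side is zero. For $0\le t<1$ we have $\log\frac{1+t}{1-t}\ge2t$ and $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$. With $t=\delta_e/M_e$, these say that
\[
\log\frac{w_p}{w_y}\ge\frac{2\delta_e}{M_e},\qquad
w_p\log w_p+w_y\log w_y\ge M_e\log\frac{M_e}2+\frac{\delta_e^2}{2M_e}.
\]
Since $2c+\varepsilon/2=\beta$, we obtain the entropy inequality
\[
\sum_e\Bigl[\beta\,\frac{\delta_e^2}{M_e}+\varepsilon M_e\log\frac{M_e}2\Bigr]\le0 .
\]
Subtract $1/(2z)$ times its left side from $S-xQ=\sum_e(\delta_e-x\varepsilon M_e)$. Using
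$\delta-\frac{\beta\delta^2}{2zM}\le\frac{zM}{2\beta}=\frac{\rho M}2$ and $\varepsilon/z=\rho$, we get
\[
S-xQ\le\rho\sum_e\frac{M_e}2\Bigl(1-2xz-\log\frac{M_e}2\Bigr).
\]
The maximum of $t(B-\log t)$ over $t>0$ is $e^{B-1}$, so each summand is at most $e^{-2xz}$.
\end{proof}

We now turn the two main terms of Lemma~\ref{lem:edge} into functions of $m$. Define the \emph{gain}
\[
g(0)=\theta_0,\qquad g(1)=\frac{\theta_0\,c}{1+s},\qquad g(m)=\theta_0\,\frac{(1-\rho m)^+}{1+sm}\quad(m\ge2),
\]
and the \emph{loss}
\[
\ell(m)=\begin{cases}
2(m-1)^+/(m+4),&c\le1/2,\\[3pt]
\int_0^{1/\varepsilon}\mathbf 1\bigl[\rho m>(1+x)e^{2xz}\bigr]\,dx,&c>1/2 .
\end{cases}
\]
Both are bounded. The loss is nondecreasing, and the gain is nonincreasing because $\varepsilon\le\rho$.

\begin{lemma}\label{lem:size}
In Lemma~\ref{lem:edge}, if the component of $u$ has $m$ edges, then $\Phi(u,v)\ge g(m)-\ell(m)-2c^L$.
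\end{lemma}

\begin{proof}
The first term in Lemma~\ref{lem:edge} equals $g(m)$ for $m\le1$. For $m\ge2$ it is at least $g(m)$, since $S\le\rho m$ and $Q\le s^2m$.

Let $X=(S-1)^+/(1+Q)$. We must show that $X\le\ell(m)$. By Lemma~\ref{lem:entropy}(1), $X\le1/\varepsilon$. If $0\le x<X$, then $S-xQ>1+x$, so $\rho m>(1+x)e^{2xz}$ by Lemma~\ref{lem:entropy}(3). This settles the case $c>1/2$.

For $c\le1/2$, parts 1 and 2 give
\[
X\le\frac{(S-1)^+}{1+\varepsilon S}\le\frac{(\varepsilon m-1)^+}{1+\varepsilon^2m}.
\]
This vanishes for $m\le1$. For $m\ge2$ it remains to check that $2(m-1)(1+\varepsilon^2m)-(\varepsilon m-1)(m+4)\ge0$. For $m=2$ this expression is $4(1-\varepsilon)(2-\varepsilon)$. In general, with $t=\varepsilon-\frac12\ge0$, it equals
\[
2m(m-1)t^2+m(m-6)t+\tfrac m2+2 .
\]
The discriminant is negative for $m=3,4,5$, and the coefficients are nonnegative for $m\ge6$.
\end{proof}

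\subsubsection*{Sizes of subtrees.}
Let $Y$ be the nonnegative integer random variable with
\[
\Prb[Y\ge m]=\prod_{y=0}^{m-1}\frac{2y+1}{2y+2}=\binom{2m}m4^{-m}.
\]
Thus $Y+1$ has the Sibuya distribution~\cite{Sibuya}, with $\E\,x^{Y+1}=1-\sqrt{1-x}$. The values $0,\dots,4$ have probabilities $\frac12,\frac18,\frac1{16},\frac5{128},\frac7{256}$. The usual bound on central binomial coefficients gives $\Prb[Y>x]\le1/\sqrt{\pi x}$ for $x>0$. This one distribution bounds the subtree sizes under every profile.

\begin{lemma}\label{lem:fringe}
Let $J$ be a closed set of colors, let $I_t$ indicate that $a_t\notin J$ and $b_t\in J$, and let $N_t(n)$ be the number of proper descendants of $t$ in $G_n$. For every bounded nonincreasing function $f$,
\[
\liminf_n\frac1n\sum_{t=1}^n\E\bigl[I_t\,f(N_t(n))\bigr]\ge\varphi(J)\,\E f(Y).
\]
\end{lemma}

\begin{proof}
Given $G_{t'}$, the next newcomer attaches to a given vertex $u$ of color $j$ with probability $\deg(u)\lambda_j(t')$, where
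\[
\lambda_j(t')=\sum_i\frac{r_i\Pi_{ij}}{\sum_l\Pi_{il}D_l(t')}.
\]
By \eqref{eq:fix}, $t'\lambda_j(t')\to1-r_j/d_j<1$ almost surely. So the event $\mathcal E_t$ that $\lambda_j(t')\le1/t'$ for all $j$ and all $t'\ge t$ has probability tending to $1$.

When $t$ has $y$ proper descendants, the vertices of its subtree have total degree $2y+1$. Use independent uniform variables to decide, at each later step, whether the newcomer joins this subtree. The same variables drive a process $Z$ that starts at $Z_t=0$ and increases by one at step $t'+1$ with probability $\min(1,(2Z_{t'}+1)/t')$. This process is independent of $G_t$, and on $\mathcal E_t$ we have $N_t(n)\le Z_n$.

Let $n\to\infty$ with $t/n\to x\in(0,1)$. On the logarithmic time scale, the holding times of $Z$ converge to independent exponentials with rates $1,3,5,\dots$. So $Z_n$ converges in law to the corresponding birth process at time $\log(1/x)$. For uniform $x$ this time is exponential with rate $1$, and the value of the birth process at such a time has the law of $Y$. Since $\E I_t\to\varphi(J)$, dominated convergence gives
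\[
\limsup_n\frac1n\sum_{t=1}^n\Prb[I_t=1,\ N_t(n)\ge m]\le\varphi(J)\,\Prb[Y\ge m].
\]
Finally, write $f(y)=f(0)-\sum_{m\ge1}(f(m-1)-f(m))\mathbf 1[y\ge m]$. The coefficients are nonnegative and summable, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:margin}
For every $c\in(0,1)$, we have $\E g(Y)-\E\ell(Y)\ge0.009$.
\end{lemma}

\begin{proof}
Put $y=\sqrt{(1-c)/(1+c)}$. Then $\theta_0=(1+y^2)/(1+y)$ and $c/(1+s)=(1-y)/(1+y)$. The values $Y=0$ and $Y=1$ alone give
\begin{equation}\label{eq:gain}
\E g(Y)\ge\frac{(1+y^2)(5+3y)}{8(1+y)^2}\ge0.45 .
\end{equation}
Indeed, the last inequality is equivalent to $15y(y-\frac12)^2+(22y^2-\frac{99}4y+7)\ge0$, and the quadratic has negative discriminant.

If $c\le1/2$, then $\E\frac1{Y+4}=\int_0^1x^2(1-\sqrt{1-x})\,dx=\frac{19}{105}$ gives
\[
\E\ell(Y)=2-10\cdot\frac{19}{105}+\frac14=\frac{37}{84}<0.441 ,
\]
and we are done.

Let $c>1/2$. We use the inequality $e^{a^2}\int_a^\infty e^{-t^2}dt\le\bigl(a+\sqrt{a^2+4/\pi}\bigr)^{-1}$, valid for $a\ge0$ \cite[7.1.13]{AS}. By the tail bound for $Y$, the substitution $t^2=z(1+x)$ and the identity $\rho/z=1/\beta$,
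\begin{equation}\label{eq:loss}
\E\ell(Y)\le\sqrt{\frac\rho\pi}\int_0^\infty\frac{e^{-xz}\,dx}{\sqrt{1+x}}
=\frac{2e^z}{\sqrt{\pi\beta}}\int_{\sqrt z}^\infty e^{-t^2}dt
\le\frac2{\sqrt{\pi\beta z}+\sqrt{\pi\beta z+4\beta}} .
\end{equation}
Here $\beta$ increases with $c$. The function $\beta z=\beta^{3/2}\varepsilon^{1/2}$ is log-concave in $c$, so its infimum on an interval is its value at an endpoint. For $c\ge0.8$ every $g(m)$ is nondecreasing in $c$, because $s$ and $\rho$ decrease while $\theta_0$ increases (as $y\le\frac13<\sqrt2-1$). Evaluation at endpoints therefore gives the following bounds on whole intervals. The loss column uses \eqref{eq:loss}. The gain column uses \eqref{eq:gain} in the first row, and in the other rows it uses the terms $Y\le4$ at the left endpoint.
\begin{center}
\begin{tabular}{lcccc}
\toprule
range of $c$&$\beta\ge$&$\beta z\ge$&$\E\ell(Y)\le$&$\E g(Y)\ge$\\
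\midrule
$(0.5,\,0.8]$&1.25&0.98&0.436&0.450\\
$[0.8,\,0.95]$&1.7&0.59&0.465&0.476\\
$[0.95,\,0.995]$&1.925&0.198&0.545&0.558\\
$[0.995,\,0.9999]$&1.99&0.028&0.639&0.669\\
$[0.9999,\,1)$&1.99&0&0.709&0.739\\
\bottomrule
\end{tabular}
\end{center}
In every row the difference exceeds $0.009$.
\end{proof}

\subsubsection*{Uniqueness of the equilibrium.}

\begin{theorem}\label{thm:flow}
For every $k\ge2$, all arrival rates, every $c\in(0,1)$, every profile $\Pi$ and every closed set $J$ of colors, the PageRank payoffs satisfy
\[
\liminf_{n\to\infty}\sum_{j\in J}U_j^n(\Pi)\ \ge\ \sum_{j\in J}r_j+\frac c{250}\,\varphi(J).
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:cut} to $W=\bigcup_{j\in J}V_j$. Since $J$ is closed, the boundary edges outside $G_0$ are exactly those joining a vertex $t$ with $I_t=1$ to its parent. Fix $L$. If such a vertex $t$ has depth greater than $L$, its ancestors supply the path required in Lemma~\ref{lem:size}, and the flow on its edge is at least $(g-\ell)(N_t(n))-2c^L$. By Lemma~\ref{lem:line}(3), the expected number of other boundary edges is $o(n)$, and each has $|\Phi|\le2/\varepsilon$. Lemmas~\ref{lem:fringe} and~\ref{lem:margin} now give
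\[
\liminf_n\frac1n\,\E\Bigl[\sum_{v\in W}\pr(v)-|W|\Bigr]\ge\frac c2\bigl(0.009\,\varphi(J)-2c^L\bigr).
\]
Let $L\to\infty$, and note that $\E|W|/n\to\sum_{j\in J}r_j$.
\end{proof}

\begin{theorem}\label{thm:pr}
For every $k\ge2$, all arrival rates and every $c\in(0,1)$, the profile $\PH$ is the unique equilibrium, and the unique coarse correlated equilibrium, of the PageRank game. The same holds for any finite convex combination, common to all players, of the degree payoff, the betweenness payoff and PageRank payoffs.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:flow} with $J=\{i\}$ shows that PageRank is protective. A convex combination of protective payoffs is protective. Apply Lemma~\ref{lem:protect}.
\end{proof}

\section{Closeness Maximization Game}\label{sec:close}

Player $i$ now minimizes $\Delta_i$. Short paths benefit every player, and by Lemma~\ref{lem:half} they require unequal groups. Let $\Pi^{(j)}$ be the profile \emph{centered on} $j$, in which every row is $e_j$, and let $r_{\min}=\min_jr_j$.

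\begin{theorem}\label{thm:close}
Consider the closeness game with $k\ge2$ groups and any arrival rates.
\begin{enumerate}
\item Every profile and every player satisfy $2r_{\min}/(1+r_{\min})\le\Delta_i\le1$. The upper bound is attained exactly at the balanced profiles, which include $\PH$. The lower bound is attained for all players by the profile centered on a smallest group.
\item No balanced profile is an equilibrium. Thus every equilibrium has a glass ceiling.
\item The profile $\Pi^{(j)}$ is an equilibrium if and only if $r_j^2\le(1+r_j)\min_{l\ne j}r_l$. In particular, an equilibrium exists.
\item For $k=2$ there are no other equilibria. They are therefore the profiles $\Pi^{(j)}$ with $r_j\le1/\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} By \eqref{eq:fix}, $d_j/r_j\le1+1/r_{\min}$ for every $j$, so $h_C\ge r_{\min}/(1+r_{\min})$. Under $\Pi^{(j)}$ the only recurrent class is $\{j\}$, and $h_{\{j\}}=r_j/(1+r_j)$. The claims now follow from \eqref{eq:payoffs} and Lemma~\ref{lem:half}.

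\emph{Part 2.} Let $\Pi$ be balanced, and let player $1$ switch to a unit vector different from the first row of $P$. Suppose that the new profile is also balanced. Then $d$ is unchanged, and so are the other rows of $P$. Equation \eqref{eq:fix} forces the first row to be unchanged as well, a contradiction. By part 1, the switch strictly decreases $\Delta_1$.

\emph{Part 3.} Suppose that a player $l\ne j$ deviates from $\Pi^{(j)}$. The recurrent classes are then $\{j\}$ and possibly $\{l\}$. They have $h_{\{j\}}\ge r_j/(1+r_j)$ and $h_{\{l\}}=1/2$, so the deviation does not help.

Suppose that player $j$ deviates. Let $x_l=P_{jl}$ for $l\ne j$ in the new profile, and let $x=\sum_{l\ne j}x_l$. There is one recurrent class $C$, with $\mu_j=1/(1+x)$ and $\mu_l=x_l/(1+x)$. Also $d_j=1+r_j-r_jx$ and $d_l=r_l+r_jx_l$. Hence
\[
\frac1{h_C}=\frac1{1+x}\Bigl(1+\frac1{r_j}+r_j\sum_{l\ne j}\frac{x_l^2}{r_l}\Bigr).
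\]
The deviation helps exactly when $r_j\sum_{l\neq j}x_l^2/r_l>x(1+1/r_j)$. The sum is at most $x/\min_{l\ne j}r_l$, with equality when $j$ links only to a smallest other group. This gives the stated condition.

\emph{Part 4.} Write $p=P_{12}$ and $q=P_{21}$, and let $y=r_2q-r_1p=d_1-2r_1$. Every profile other than $\PH$ has one recurrent class, with stationary law $(q,p)/(p+q)$. Both players then have $\Delta_i=2h_C$, where
\[
\frac1{h_C}=2+\frac1{r_1r_2}\cdot\frac{y^2}{p+q}.
\]
So both maximize $y^2/(p+q)$. At an equilibrium $y\ne0$ by part 2, and by symmetry we may assume that $y>0$. Then $q>0$.

Suppose that $p>0$. Let player $1$ switch to $e_1$, and let $q'$ be the new value of $q$. By Lemma~\ref{lem:mono} below, $q'\ge q$. The objective becomes $r_2^2q'\ge r_2^2q>y^2/(p+q)$, a contradiction. So $p=0$, and the objective is $r_2^2q$. Player $2$ can raise it unless $q=1$. Thus the profile is $\Pi^{(1)}$. For $k=2$ the condition in part 3 reads $r_j^2\le1-r_j^2$.
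\end{proof}

The last ingredient is a case of the monotonicity of degree shares stated in~\cite{ADLP}. We include a short proof.

\begin{lemma}\label{lem:mono}
For $k=2$, the value $P_{21}$ does not decrease when player $1$ switches to $e_1$.
\end{lemma}

\begin{proof}
This is clear if $\Pi_{21}\in\{0,1\}$. Otherwise $P_{21}=q(d_1)$, where
\[
q(x)=\frac{\Pi_{21}x}{\Pi_{21}x+\Pi_{22}(2-x)}
\]
is increasing, and is either convex or concave on $[0,2]$. The function $F(x)=2r_1+r_2q(x)-x$ has $F(0)>0>F(2)$, so it has exactly one zero. By \eqref{eq:fix}, that zero is the value of $d_1$ after the switch. Before the switch $F(d_1)=r_1P_{12}\ge0$, so $d_1$ does not decrease.
\end{proof}

\section{Discussion}

The strategic explanation of homophily proposed in~\cite{ADLP} extends well beyond degree. For PageRank and betweenness shares, a group secures its proportional share by linking only to itself, and it gets strictly more when outsiders link to it. These two facts rule out every other equilibrium, for any number of groups.

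Closeness gives the groups a reason to mix, but every equilibrium is then unequal. In the best equilibrium a smallest group receives all the links, and every other group prefers this to any balanced outcome. A glass ceiling can therefore arise even when no group cares about its rank. In this model, a regulator cannot both equalize the average degrees of the groups and reduce the leading term of the mean distance.

Our proofs use the tree structure and the fact that strategies are fixed in time. We do not know whether Theorem~\ref{thm:flow} holds when newcomers bring several edges, and we have not tried to optimize its constant. For three or more groups we have not determined whether the closeness game has equilibria that are not centered. Eigenvector centrality remains to be studied, as does the effect of rewarding cut edges in the games considered here.

\end{document}
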